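# Derandomization of Infinite Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Kolmogorov game derandomization bounds the complexity of a deterministic agent that wins in finite time. The bound uses the information that the halting sequence $\mathcal H$ has about the environment. This paper treats games that last forever.

Consider a finite-state game with deterministic transitions and an $\omega$-regular winning condition, played against total computable deterministic environments. We prove that exactly one of two things happens, and that it is decidable which. Either every environment is beaten by an agent whose complexity is at most linear in the information that $\mathcal H'$, the jump of $\mathcal H$, has about that environment. Or a coin-tossing algorithm produces, for any $k$, environments that beat all agents of complexity at most $k$, and then no oracle gives any computable bound.

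We show that $\mathcal H'$ cannot be replaced by $\mathcal H$. We settle finite-state Lose/No-Halt games and the long-run average payoff of zero-sum repeated games. For probabilistic environments with finitely many actions, we derandomize any computable agent that almost surely earns infinitely many rewards. We begin with an example in which both cases appear.

## 1 Nights in the Labyrinth

The hero has given up on the exit and now lives in the labyrinth. Each night he sleeps in one of two rooms, and the minotaur either raids one room or stays in his lair. Each morning both learn what the other did. The minotaur follows a deterministic program $\mathbf q$. How long a program does the hero need?

His *modest goal* is to go undiscovered on infinitely many nights. His *strict goal* is that either he is discovered only finitely often, or infinitely many raids fail. A hero who tosses a coin achieves both goals with probability 1. A hero who knows $\mathbf q$ achieves both by simulation. For short deterministic programs the two goals are very different.

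Let $\mathbf K$ be prefix complexity, and let $\mathbf I(x;\mathcal O)=\mathbf K(x)-\mathbf K^{\mathcal O}(x)$ be the information that an oracle $\mathcal O$ has about $x$. Let $\mathcal H'$ be the halting sequence for machines with oracle $\mathcal H$.

> *About $\mathbf I(\mathbf q;\mathcal H')$ bits suffice for the modest goal. For the strict goal, a minotaur who defeats every $k$-bit hero can be built by tossing coins.*

Our starting point is the following theorem, which belongs to the same family as the EL Theorem [Lev16]. In a Win/No-Halt game the agent wins by getting the environment to halt.

**Theorem 1** (Epstein, see [Eps24]). *Suppose a computable probabilistic agent $\mathbf p$ has probability at least $2^{-s}$ of winning a Win/No-Halt game against a computable deterministic environment $\mathbf q$. Then some deterministic winner has complexity $<^{\log}\mathbf K(\mathbf p)+s+\mathbf I(\langle\mathbf p,\mathbf q\rangle;\mathcal H)$.*

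Under Levin's Independence Postulate [Lev13], the last term is small for environments found in nature. The repeated games of [Eps24] are stopped after finitely many rounds. For games that must be survived forever, that paper gives one counterexample and leaves open what assumptions would make derandomization possible. We answer this for all finite-state $\omega$-regular games. Write $\operatorname{cost}(\mathbf q)$ for the least complexity of a deterministic agent that wins against $\mathbf q$.

**Theorem 2** (Dichotomy). *For a finite game (Section 2) with state set $S$ and an $\omega$-regular winning condition, exactly one of the following holds, and it is decidable which.*

**(a)** *Every computable deterministic environment $\mathbf q$ satisfies*
$$\operatorname{cost}(\mathbf q)<^{\log}|S|\cdot\mathbf I(\mathbf q;\mathcal H').$$

**(b)** *There is a probabilistic algorithm that, given $k$ and a rational $\varepsilon>0$, outputs with probability at least $1-\varepsilon$ a total deterministic environment $\mathbf q$ with $\operatorname{cost}(\mathbf q)>k$. For every oracle $\mathcal O$ and every $k$, some such environment has $\mathbf I(\mathbf q;\mathcal O)<^+\mathbf K(k)$.*

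In case (b) no bound $\operatorname{cost}(\mathbf q)\le f(\mathbf I(\mathbf q;\mathcal O))$ holds with $f$ computable, whatever the oracle. Indeed, we may assume $f$ is nondecreasing and take $k=f(j)$ for large $j$, so that $\mathbf K(k)=O(\log j)$. Thus if any oracle gives any computable bound for such a game, then $\mathcal H'$ gives a linear one.

Several ingredients come from earlier work. Legg [Leg06] showed that powerful predictors must be complex, and Hibbard [Hib08] described adversarial prediction as a race in running time. Shen [She20] determined the complexity of a function that eventually dominates all total functions of a given complexity. Our layers are modelled on the fixed-point algorithms for probabilistic players in concurrent games [AHK98, AH00].

The lower bound uses the fireworks method of Kurtz [Kur81], as presented in [RS13, BP14] and applied to gambling in [BDS21]. Those constructions toss infinitely many coins. Here the output is a finite program, so the number of tosses has to be bounded in advance.

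## 2 Setup

We write $x<^+y$ for $x\le y+O(1)$, and $x<^{\log}y$ for $x\le y+O(\log(2+|y|))$. Constants may depend on the game. Standard facts about complexity and oracles are in [DH10].

Let $U$ be a universal prefix-free machine, which simulates any other after reading a fixed prefix. For a string $\pi$, let $\varphi_\pi$ be the partial function computed by the program $U(\pi)$. It is nowhere defined if $U(\pi)$ diverges. The *weight* of $D\subseteq\operatorname{dom}U$ is $w(D)=\sum_{\pi\in D}2^{-|\pi|}\le1$.

A *finite game* consists of a finite set $S$ of states, a start state $s_0$, finite nonempty action sets $A$ and $B$, a transition function $\delta:S\times A\times B\to S$, and a winning set $W\subseteq(S\times A\times B)^\omega$. We require $W$ to be *prefix independent*: adding or removing a finite prefix does not affect membership. Every $\omega$-regular condition takes this form after the states are multiplied by those of a deterministic parity automaton.

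Unless stated otherwise, an *agent* is a total computable map $\mathbf p:B^*\to A$, and an *environment* is a total computable map $\mathbf q:A^*\to B$. Inside $\mathbf K$ and $\mathbf I$ they are identified with their programs. In round $t=0,1,\dots$ they simultaneously play
$$a_t=\mathbf p(b_0\dots b_{t-1}),\qquad b_t=\mathbf q(a_0\dots a_{t-1}),$$
and the state becomes $s_{t+1}=\delta(s_t,a_t,b_t)$. The agent wins if the play lies in $W$. If no agent wins, $\operatorname{cost}(\mathbf q)=\infty$. A *history* is a finite sequence of action pairs.

**Lemma 1.** *Let the sets $E_k\subseteq\operatorname{dom}U$, $k\ge2$, be uniformly enumerable with oracle $\mathcal H'$, and let $w(E_k)\le k^c2^{-k}$ for a constant $c$. For every $x$ there is $k<^{\log}\mathbf I(x;\mathcal H')$ such that no shortest description of $x$ lies in $E_k$.*

*Proof.* The function
$$x\mapsto\sum_{k\ge2}k^{-c-2}\,2^k\,w(\{\pi\in E_k:U(\pi)=x\})$$
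is a semimeasure that is lower computable from $\mathcal H'$. By the coding theorem, if a shortest description of $x$ lies in $E_k$, then $\mathbf I(x;\mathcal H')\ge k-(c+2)\log k-O(1)$. Take the least $k$ violating this inequality. ∎

## 3 Leapfrog Games

A program that outruns its opponent can see the opponent's moves in advance. We will find that each side can arrange this infinitely often. This leads to a game of perfect information in which the advantage alternates, as the moves do in a Banach–Mazur game.

**Definition 1** (Leapfrog Game). Let $X,Y\subseteq S$ be disjoint. At a state $s\in Y$:

- an action $b$ of the environment is *exposed* if $\delta(s,a,b)\in X$ for some $a$;
- an action $a$ of the agent is *exposed* if $\delta(s,a,b)\notin X\cup Y$ for some $b$.

The game $\Lambda(X,Y)$ is played on $Y$. In every round one player is *ahead*, and chooses his action after seeing the other's. After the round he either stays ahead or *passes* the advantage to the other player. A maximal run of rounds with the same player ahead is a *spell*.

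The first player to choose an exposed action loses at once. A player who stays ahead forever loses. All other plays are decided by $W$.

If both actions are unexposed, the next state is again in $Y$, so the game is well defined.

Call a finite game *effective* if in each of its leapfrog games, for each start state and each choice of who starts ahead, some player has a computable winning strategy. The Büchi–Landweber theorem [BL69] says that in a turn-based game on a finite graph with an $\omega$-regular condition, the winner is computable and has a finite-memory winning strategy. Hence $\omega$-regular games are effective.

**Definition 2** (Layers). A nonempty set $Y\subseteq S\setminus X$ is a *layer over $X$* in either of two cases.

- It is a *leapfrog layer* if the agent wins $\Lambda(X,Y)$ from every state of $Y$ when the environment starts ahead.
- It is a *guessing layer* if it is a single state at which every action of the environment is exposed.

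Start with $X_0=\emptyset$. While there is a layer $Y_i$ over $X_{i-1}$, choose one and put $X_i=X_{i-1}\cup Y_i$. This stops at a set $X_m$ with $m\le|S|$.

**Theorem 3** (Criterion). *Consider an effective finite game. If $s_0\in X_m$, then (a) holds with $m$ in place of $|S|$. If $s_0\notin X_m$, then (b) holds.*

Theorem 2 follows. The two cases exclude each other, by taking $\mathcal O=\mathcal H'$, and for $\omega$-regular games the layers can be computed. The two halves of Theorem 3 are proved in Sections 4 and 5. The next lemma describes the states that are left over.

**Lemma 2.** *In an effective game, the environment has an unexposed action with respect to $X_m$ at every state of $Z=S\setminus X_m$. Moreover, $Z$ can be listed as $z_1,\dots,z_n$ so that, for each $j$, the environment has a computable winning strategy in $\Lambda(X_m,\{z_j,\dots,z_n\})$ from $z_j$ when the agent starts ahead.*

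*Proof.* The first claim holds because there is no guessing layer over $X_m$.

Let $Y\subseteq Z$ be nonempty. It is not a leapfrog layer, so the environment wins $\Lambda(X_m,Y)$ from some state when it starts ahead. Let it use its winning strategy, and let the agent choose unexposed actions as long as there are any. The first spell cannot be infinite. So either the environment passes at some state $z\in Y$, or the play reaches a state $z\in Y$ where all actions of the agent are exposed.

In both cases the environment wins from $z$ with the agent ahead. In the first case this follows from prefix independence. In the second it plays any unexposed action. By effectiveness it has a computable winning strategy.

Apply this to $Y=Z$ to obtain $z_1$, remove $z_1$, and repeat. ∎

We now turn leapfrog strategies into programs for the simultaneous game. The construction is the same for both players.

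Let $\sigma$ be a computable winning strategy for one player in $\Lambda(X,Y)$, with the opponent starting ahead. Assume the player has an unexposed action at every state of $Y$. Under $\sigma$ each of his spells is finite. By König's lemma and exhaustive search, there is a computable nondecreasing $g$, with $g(t)\ge t$, such that a spell of his beginning at round $t$ is over by round $g(t)$. This holds no matter at which earlier round $\sigma$ was started. We use finitely many strategies $\sigma$, and fix one $g$ for all of them.

View each $\varphi_\pi$ as a possible strategy of the opponent. Let $T_\pi(t)\le\infty$ be the time needed to compute $\varphi_\pi$ on all words of length at most $g(t)$. A *clock* is a total computable function $C$. We say $\pi$ is *ready* at round $t$ if $T_\pi(t)\le C(t)$. The clock *meets* $\pi$ if $\pi$ is ready at infinitely many rounds.

**Definition 3** (Episode). Let $C$ be a clock and $(P_t)$ a computable sequence of finite sets of strings, called *candidates*. An *episode* runs $\sigma$ from the current state as follows.

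1. While the opponent is ahead, play the action prescribed by $\sigma$ and report the opponent's actual action to $\sigma$. If the next round is $t$, look for an undiscarded $\pi\in P_t$ that is ready at $t$. If there is one, take the first, and tell $\sigma$ that the opponent has passed.
2. During the player's own spell, use this $\varphi_\pi$ to predict each action of the opponent, and play the reply of $\sigma$. If the predicted action is exposed, play the first unexposed action instead.
3. The episode ends after the first round in which the opponent plays an exposed action or contradicts a prediction. A candidate whose prediction is contradicted is *discarded*, for this and all later episodes.

Each step halts, because readiness supplies all the predictions for a spell. The player uses only unexposed actions.

**Lemma 3.** *Suppose the opponent is $\varphi_\pi$, where $\pi\in P_t$ for all large $t$ and $C$ meets $\pi$. If an episode never ends, the player who runs it wins.*

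*Proof.* The candidate $\pi$ is never discarded, so every spell of the opponent ends. The episode is therefore a play of the leapfrog game that follows $\sigma$, has no exposed action, and has infinitely many passes. So $W$ decides it in the player's favour. The rounds before the episode do not matter, by prefix independence. ∎

## 4 Simple Winners

The agent needs a clock that meets the environment. It also needs to know when the environment is about to play an exposed action. Each of these costs about $k$ bits, if we give up on descriptions of total weight about $2^{-k}$.

**Lemma 4.** *For each $k$ there are an integer $0\le v\le2^k$ and a set $E$ with $w(E)\le2^{1-k}$, both computable from $k$ with oracle $\mathcal H'$, such that the following holds. From $k$ and $v$ one can compute a clock $C$ and increasing sets $P_t$ with finite union $P$. Every $\pi\notin E$ with $\varphi_\pi$ total lies in $P$ and is met by $C$.*

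*Proof.* Enumerate $\operatorname{dom}U$, and let $\Omega_t$ be the weight enumerated by stage $t$. Let $P_t$ be the set enumerated by the first stage $s$ with $\lfloor2^k\Omega_s\rfloor=\lfloor2^k\Omega_t\rfloor$. These sets increase to a finite set $P$, and $w(\operatorname{dom}U\setminus P)\le2^{-k}$.

Let $P^*$ be the set of $\pi\in P$ with $\varphi_\pi$ total, and let $v=\lfloor2^kw(P^*)\rfloor$. Define $C(t)$ to be the least $c$ such that
$$w(\{\pi\in P_c:T_\pi(t)\le c\})\ge v2^{-k}.$$
The members of $P^*$ guarantee that such a $c$ exists.

For large $t$, every ready member of $P$ belongs to $P^*$ and is met by $C$. So the members of $P^*$ that are met have weight at least $v2^{-k}$, and those that are not met have weight less than $2^{-k}$. Let $E$ consist of the latter together with $\operatorname{dom}U\setminus P$.

The set $P$ can be found with $\mathcal H$. Totality and being met are $\Pi^0_2$ properties, so $\mathcal H'$ computes $v$ and $E$. ∎

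The next proof uses a weighted form of the halving argument of [BF72].

**Lemma 5.** *Let $\mathbf p$ be an agent. Suppose some rounds are called* chances, *and that this is decidable from the preceding history and the environment's action in the round. For each $k$ there are an integer $0\le u\le2^k$ and a set $E'$ with $w(E')\le2^{1-k}$, both computable from these data and $k$ with oracle $\mathcal H$, such that the following holds.*

*From the data, $k$ and $u$ one can compute finite prefix-free sets of histories $F_1,\dots,F_k$. If $\pi\notin E'$ and the play of $\mathbf p$ against $\varphi_\pi$ has infinitely many chances, then for some $\ell$ this play has a prefix in $F_\ell$ that is immediately followed by a chance.*

*Proof.* Let $D$ be the enumerable set of $\pi$ whose play against $\mathbf p$ has at least $|\pi|+1$ chances. The *record* of $\pi\in D$ is this play up to and including chance number $|\pi|+1$. Let $u$ be the largest integer such that some finite subset of $D$ has weight at least $u2^{-k}$. Given $u$, enumerate such a subset $D_0$. Then $w(D\setminus D_0)\le2^{-k}$.

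For $R\subseteq D_0$ and a history $h$, let $R(h)$ be the set of members of $R$ whose record properly extends $h$. Let $R^+(h)\subseteq R(h)$ consist of those for which the round after $h$ is a chance. Let $F(R)$ be the set of minimal histories $h$ satisfying
$$R(h)\ne\emptyset\quad\text{and}\quad w(R^+(h))\ge w(R(h))/2.$$

We claim that the record of every $\pi\in R$ properly extends a member of $F(R)$. Suppose not, and let $h_1,\dots,h_{|\pi|+1}$ be the histories preceding its chances. We have $R(h_{j+1})\subseteq R^+(h_j)$, so by induction $w(R^+(h_j))<2^{-j}$. But $R^+(h_{|\pi|+1})$ contains $\pi$, a contradiction.

Hence the sets $R(h)$, $h\in F(R)$, partition $R$, and their subsets $R^+(h)$ carry at least half of its weight. For $\ell=1,\dots,k$, put $F_\ell=F(D_{\ell-1})$, and obtain $D_\ell$ by removing these subsets from $D_{\ell-1}$. Then $w(D_k)\le2^{-k}$. Take $E'=(D\setminus D_0)\cup D_k$. ∎

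*Proof of Theorem 3 when $s_0\in X_m$.* For each state of each leapfrog layer, fix a computable winning strategy of the agent with the environment starting ahead. Its first move shows that the state has an unexposed action. Fix $k\ge2$, and take $v$, $C$, $(P_t)$ and $E$ from Lemma 4.

A *plan* is a triple $(\mathbf p,J,i)$, where $\mathbf p$ is an agent, $J$ is a decidable set of histories, and $1\le i\le m$. The *handover* of a play is its shortest prefix in $J$. The plan *fits* $\mathbf q$ if the play of $\mathbf p$ against $\mathbf q$ has a handover and the state there lies in $Y_i$. The initial plan hands over at the empty history and names the layer of $s_0$. It fits every environment.

The *completion* $\mathbf p^+$ of a plan follows $\mathbf p$ up to the handover. If $Y_i$ is a leapfrog layer, it then runs episodes for $\Lambda(X_{i-1},Y_i)$, one after another, as long as the state stays in $Y_i$. In all other situations it plays a fixed action. A round of these episodes is a chance if the environment's action is exposed. Apply Lemma 5 to $\mathbf p^+$ to obtain $u$, $E'$ and $F_1,\dots,F_k$.

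A *successor* of the plan has an index $i'<i$ and one of the following forms.

1. Follow $\mathbf p$ to the handover, play a chosen action, and hand over after that round.
2. Follow $\mathbf p^+$, and hand over when the state first lies in $X_{i-1}$ after the old handover.
3. Follow $\mathbf p^+$ until the history lies in a chosen $F_\ell$, play a chosen action, and hand over after that round.

Suppose the plan fits $\mathbf q=\varphi_\pi$, where $\pi\notin E\cup E'$. We show that either $\mathbf p^+$ wins or some successor fits $\mathbf q$.

If $Y_i$ is a guessing layer, the action of $\mathbf q$ at the handover is exposed. Some action of the agent then leads into $X_{i-1}$, so a successor of the first form fits.

Otherwise consider the play of $\mathbf p^+$ against $\mathbf q$ after the handover.

- If it leaves $Y_i$, it enters $X_{i-1}$, because the agent's actions are unexposed. A successor of the second form fits.
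- If it stays in $Y_i$ and has infinitely many chances, some $F_\ell$ stops just before an exposed action of $\mathbf q$. A successor of the third form fits.
- If it stays in $Y_i$ and has finitely many chances, then there are finitely many episodes, since only finitely many candidates can be discarded. The last episode is infinite, and $\mathbf p^+$ wins by Lemma 3.

A plan has $O(k)$ successors, and a chain of successors has at most $m-1$ steps. So $O(k^{m-1})$ plans descend from the initial plan. They do not depend on $\mathbf q$, and they can be listed from $k$ with oracle $\mathcal H'$. Let $E_k$ be the union of $E$ and all their sets $E'$. Then $w(E_k)\le k^{O(1)}2^{-k}$.

If $\pi\notin E_k$, the completion of one of these plans wins against $\mathbf q$. This completion is determined by $v$, by at most $m-1$ integers $u$, and by $O(\log k)$ further bits. Its complexity is therefore at most $mk+O(\log k)$. Take $\pi$ to be a shortest description of $\mathbf q$, and choose $k$ by Lemma 1. ∎

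## 5 Environments from Coin Tosses

Now let $s_0\in Z=S\setminus X_m$, and take $z_1,\dots,z_n$ and the strategies from Lemma 2. Fix $k$ and $\varepsilon$. At every round the candidates are all strings of length at most $k$. Let $L$ be their number. Every agent of complexity at most $k$ is $\varphi_\pi$ for some candidate $\pi$.

The environment cannot tell which candidates are total, and it must be total itself. The next lemma supplies a clock in spite of this.

**Lemma 6.** *From $k$ and $R$ one can compute programs $C_0,\dots,C_{R-1}$ such that all but at most $L$ of them are clocks meeting every candidate $\pi$ with $\varphi_\pi$ total.*

*Proof.* For each candidate put $t_{\pi,0}=0$ and
$$t_{\pi,i+1}=t_{\pi,i}+1+T_\pi(t_{\pi,i}),$$
as long as this is finite. Given $t$, we can decide whether $t=t_{\pi,i}$ for some $i$, and find that $i$, by running each computation for at most $t$ steps.

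Let $C_r(t)$ be the maximum of $T_\pi(t)$ over the candidates with $t=t_{\pi,i}$ and $i\equiv r\pmod R$. Let it be $0$ if there are none.

If $\varphi_\pi$ is not total, its sequence has a last term, and only that term can cause divergence. So each candidate spoils at most one residue $r$. If $\varphi_\pi$ is total, its sequence is infinite, and $\pi$ is ready at every $t_{\pi,i}$ with $i\equiv r$. ∎

Episodes alone are not enough, since the agent may end every one of them with an exposed action. The environment must anticipate and punish such an action. But the punishing action may itself be exposed, so a single wrong prediction can lose the game. The environment will take this risk only at a bounded number of randomly chosen moments.

*Proof of Theorem 3 when $s_0\notin X_m$.*

**Random choices.** Let $R$ be a power of two with $R\ge2L/\varepsilon$. Choose $r<R$ uniformly and use $C_r$ as the clock. For $j=1,\dots,n$, define recursively
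$$N_j=L+1+\sum_{i<j}N_iR_i,\qquad R_j=\text{the least power of two}\ \ge\frac{2nL(L+1)N_j}{\varepsilon}.$$
For each candidate $\pi$ and each $j$, split the integers $1,\dots,N_jR_j$ into $N_j$ consecutive *blocks* of length $R_j$. In each block *mark* one integer, uniformly and independently. These finitely many choices are written into the program $\mathbf q$.

**The environment.** It runs episodes one after another. An episode beginning at $z_j$ has *level* $j$, and uses the strategy for $\Lambda(X_m,\{z_j,\dots,z_n\})$. In such an episode, an action of the agent is exposed exactly when some action of the environment would move the state into $\{z_1,\dots,z_{j-1}\}$.

In each round the environment also does the following.

1. It goes through the candidates in order. A candidate $\pi$ that has not yet checked in during this episode *checks in* if it had an appointment (defined next) in the previous round. It also checks in if it is ready and $\varphi_\pi$ agrees with all the agent's actions so far. The check-ins of $\pi$ at level $j$ are numbered $1,2,\dots$ along the history.
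2. If the number of a check-in is marked, the environment simulates the rest of the current episode, with $\varphi_\pi$ as the agent and without check-ins or strikes. If the simulated episode ends with an exposed action $a$, played after a history $h$, then $\pi$ gets an *appointment* $(h,a)$. If the simulation diverges, so does $\mathbf q$.
3. If the current history $h$ has an appointment, the environment *strikes*. It takes the first appointment $(h,a)$ and plays an action that, together with $a$, leads into $\{z_1,\dots,z_{j-1}\}$, where $j$ is the current level. Otherwise it plays the action of the episode.
4. If the agent's action differs from that of any appointment at $h$, there is a *miss*. After a miss, the environment stops all of the above and plays a fixed action forever.

Until a miss, the state stays in $Z$. A strike that is not a miss ends the episode, and the next episode has a lower level.

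A candidate $\pi$ checks in only at histories consistent with $\varphi_\pi$. So all its check-ins, on all inputs to $\mathbf q$, lie on a single play, namely that of $\varphi_\pi$ against $\mathbf q$.

**Probability of failure.** By Lemma 6, except with probability $\varepsilon/2$, the function $C_r$ is a clock meeting all total candidates. Fix such an $r$. Now $\mathbf q$ can diverge only in a simulation.

Fix a block belonging to $\pi$, and fix the marks of all other blocks. Compare two positions $x<x'$ for the remaining mark. The two resulting environments behave identically until check-in $x$ of this block occurs.

*At most one position makes the simulation of this block diverge.* Suppose $x$ does. Then the simulated episode never ends, either because it goes on forever or because $\varphi_\pi$ diverges in it. With the mark at $x'$, the play against $\varphi_\pi$ follows this simulation unless there is a strike. Any such strike is a miss, because $\varphi_\pi$ plays no exposed action in the simulation. So no later episode is reached, and check-in $x'$ never occurs.

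*For a given total candidate $\rho$, at most one position makes the appointment of this block cause a miss against $\varphi_\rho$.* Suppose $x$ does, at the history $h$. Check-in $x$ and $h$ belong to the same episode, and the appointment has no effect before $h$. So with the mark at $x'$, the play against $\varphi_\rho$ also reaches $h$, with no further check-in of $\pi$. At $h$ the actions of $\varphi_\rho$ and $\varphi_\pi$ differ. Hence $\pi$ never checks in again on this play, and check-in $x'$ does not occur on it.

There are $LN_j$ blocks of level $j$. So the probability that $\mathbf q$ diverges somewhere, or has a miss against some total candidate, is at most
$$\sum_{j=1}^n LN_j\cdot\frac{1+L}{R_j}\le\frac\varepsilon2.$$

**The environment wins.** Assume none of these failures occurs, and consider the play against a total candidate $\rho$. We show by induction on $j$ that $\rho$ checks in at most $N_jR_j$ times at level $j$.

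Take a marked check-in of $\rho$ at level $j$. Its simulation halts. The real episode follows the simulation up to its last round, since an earlier strike would be a miss. There are two ways for the episode to end.

- The agent's last action is unexposed. Then a candidate is discarded. This happens at most $L$ times in the whole play.
- The agent's last action is exposed. Then $\rho$ has an appointment, the environment strikes, and $\rho$ checks in at a lower level in the next round. By induction this happens at most $\sum_{i<j}N_iR_i$ times.

So fewer than $N_j$ marked check-ins occur at level $j$. The mark of the last block is never reached, which completes the induction.

Thus $\rho$ checks in finitely often. It is ready infinitely often and always agrees with the agent's actions, so there are only finitely many episodes. The last episode is infinite and contains no strike. By Lemma 3 the environment wins. Hence $\operatorname{cost}(\mathbf q)>k$ with probability at least $1-\varepsilon$.

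**Information.** Take $\varepsilon=1/2$. The random choices form a string whose length $d$ is computable from $k$, so $\mathbf K(\mathbf q)<^+d+\mathbf K(k)$. At least $2^{d-1}$ distinct programs succeed. For any oracle $\mathcal O$, one of them has $\mathbf K^{\mathcal O}(\mathbf q)\ge d-1$, and for it $\mathbf I(\mathbf q;\mathcal O)<^+\mathbf K(k)$. ∎

## 6 Lose/No-Halt Games

A *finite Lose/No-Halt game* has an absorbing state $\bot$, and the agent wins by avoiding it. Equivalently, the agent wins if $\bot$ is visited finitely often, which is prefix independent. In these games oracles turn out to be of no use. An agent is *positional* if its action depends only on the current state.

**Theorem 4.** *In a finite Lose/No-Halt game, either (b) holds, or every deterministic environment, computable or not, is beaten by some positional agent. In the second case the cost is $O(1)$.*

*Proof.* By induction, $\bot$ lies in no layer. Indeed, if $\bot\notin X_{i-1}$, no action of the environment is exposed at $\bot$, and the environment wins the leapfrog game from there by always passing.

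If (b) fails, then $s_0\in X_m$. Fix an environment. At each state of a leapfrog layer, play a fixed unexposed action, so that the layer index cannot increase. On reaching any other layer, play an action that, together with the environment's action in that round, decreases the index.

Each layer of the second kind is a single state and is visited at most once. So these choices agree with a positional agent. The play stays in $X_m$ and therefore avoids $\bot$. ∎

## 7 Zero-Sum Repeated Games

A *repeated game* is a finite game with one state. Then $m\le1$, and an effective repeated game is in case (a) exactly when the agent wins $\Lambda(\emptyset,S)$. The bound becomes
$$\operatorname{cost}(\mathbf q)<^{\log}\mathbf I(\mathbf q;\mathcal H').\tag{1}$$

Let $\Gamma$ be the game in which the environment is ahead in every round and $W$ decides. If the agent has a computable winning strategy in $\Gamma$, the cost is $O(1)$. If the environment has one, the next theorem shows that the coefficient 1 in (1) cannot be lowered. It also shows that no computable function of $\mathbf I(\mathbf q;\mathcal H)$ bounds the cost. For $\omega$-regular $W$, one of the players has such a strategy.

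**Theorem 5.** *Suppose the environment has a computable winning strategy $\tau$ in $\Gamma$. For every $k$ there is an environment $\mathbf q$ with*
$$\operatorname{cost}(\mathbf q)>k,\qquad \mathbf I(\mathbf q;\mathcal H)<^+\mathbf K(k),\qquad \mathbf I(\mathbf q;\mathcal H')<^+k+\mathbf K(k).$$

*Proof.* There is a prefix-free machine with oracle $\mathcal H$ that halts on $\pi$ exactly when $\pi\in\operatorname{dom}U$ and $\varphi_\pi$ is not total. Let $c$ be the length of its prefix for the universal machine. Let $y$ be the first $k+c$ bits of Chaitin's number relative to $\mathcal H$.

By the standard properties of this number, $\mathbf K^{\mathcal H}(y)\ge k-O(1)$. Also, $y$ and $\mathcal H$ compute the set $P^*$ of all $\pi$ with $|\pi|\le k$ and $\varphi_\pi$ total. By the limit lemma, $P^*$ is the limit of finite sets $P^*_s$ computable from $y$ and $s$.

Take $g(t)=t$. Let $C(t)$ be the least $s\ge t$ such that $T_\pi(t)\le s$ for all $\pi\in P^*_s$. This function is total, and every member of $P^*$ is ready at all large rounds.

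In each round, $\mathbf q$ predicts the agent's action with the first undiscarded ready $\pi$ of length at most $k$, and plays the reply of $\tau$. If there is no such $\pi$, it plays a fixed action and restarts $\tau$. If the prediction is wrong, it discards $\pi$ and restarts $\tau$. Against an agent of complexity at most $k$ there are finitely many restarts, so $\mathbf q$ wins.

The program $\mathbf q$ is a fixed text together with $y$. Hence $\mathbf K(\mathbf q)<^+k+\mathbf K(k)$ and $\mathbf K^{\mathcal H}(\mathbf q)\ge k-O(1)$, which gives both bounds. ∎

Now let a zero-sum stage game have rational payoffs $G(a,b)$ for the agent. Its pure values are
$$v_-=\max_a\min_bG(a,b),\qquad v_+=\min_b\max_aG(a,b).$$

**Corollary 1.** *Let $v_-<c\le v_+$. If the agent's goal is that the limit superior of the average payoff be at least $c$, then (1) holds and is tight in the sense of Theorem 5. If the goal is that the limit inferior be at least $c$, then (b) holds.*

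*Proof.* Let a player whose spell begins at round $t$ play best replies for $(t+1)^2$ rounds and then pass. Unless the opponent stays ahead forever, this gives the agent a limit superior of at least $v_+$. Used by the environment, it forces a limit inferior of at most $v_-$.

So both games are effective. The agent wins the first leapfrog game, and the environment wins the second. In $\Gamma$, best replies hold every payoff to at most $v_-$. Apply Theorems 3 and 5. ∎

The mixed minimax value plays no part in this statement. In Even-Odds, which is matching pennies with payoffs $\pm1$, an agent with about $\mathbf I(\mathbf q;\mathcal H')$ bits can drive its average score to $+1$ along a subsequence. Yet no oracle bounds the cost of keeping the average above $-0.99$ from some point on.

## 8 Revisiting the Labyrinth

Both goals of Section 1 are $\omega$-regular repeated games.

For the modest goal, the hero wins the leapfrog game by hiding successfully once in each of his spells and then passing. A minotaur who is always ahead finds him every night. So (1) holds, and it is tight by Theorem 5.

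For the strict goal, the minotaur stays in his lair while the hero is ahead. In each of his own spells he raids the right room once and passes. This wins the leapfrog game, so (b) holds.

For a Lose/No-Halt version, take $N\ge2$ rooms and allow the minotaur a single raid. The hero loses if he is found, and is safe forever if the raid fails. A random hero wins with probability at least $1-1/N$, and every computable minotaur is beaten by some computable hero.

The safe state is a layer, and there is no layer over it. At the start state, staying in the lair is unexposed, while every action of the hero is exposed. So (b) holds for every $N$.

## 9 Probabilistic Games

The clock of Lemma 4 also gives a version of Theorem 1 for infinite plays, with probabilistic environments and no finite-state assumption.

Keep $A$ and $B$ finite, and fix a decidable set of histories at which the agent receives a *reward*. A probabilistic environment is an interactive machine that tosses coins. A probabilistic agent has computable action probabilities. Put $\mathbf I(x;\mathcal H'|y)=\mathbf K(x|y)-\mathbf K^{\mathcal H'}(x|y)$.

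**Theorem 6.** *Suppose that, with probability 1, the probabilistic agent $\mathbf p$ receives infinitely many rewards against the probabilistic environment $\mathbf q$. Then so does some deterministic agent of complexity $<^{\log}\mathbf K(\mathbf p)+\mathbf I(\mathbf q;\mathcal H'|\mathbf p)$.*

*Proof.* Give $U$ the program $\mathbf p$ as a condition. Say that $\pi$ *passes test $n$* if, against the machine $U(\pi)$, the agent $\mathbf p$ receives $n$ rewards with probability greater than $1-2^{-n}$. This property is enumerable. Redefine $T_\pi(n)$ as the first stage $c$ at which it is verified using only the first $c$ rounds.

A description that fails one test fails all later tests, and descriptions of $\mathbf q$ pass every test. Fix $k$, and define $P_t$, $P^*$, $v$ and $C$ as in Lemma 4, with "passes every test" in place of "total".

Drawing all actions of $\mathbf p$ in advance gives a random map $B^*\to A$. A *table* of depth $d$ is a map $B^{<d}\to A$. Its probability is the probability that the random map extends it. We build increasing tables $\gamma_j$ of positive probability, starting from the empty table.

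Given $\gamma_j$, compute an integer $n_j$, larger than the previous ones, with $2^{-n_j}\le2^{-j}\Pr(\gamma_j)$. Put
$$c=C(n_j),\qquad V_j=\{\pi\in P_c:T_\pi(n_j)\le c\},$$
and take $d$ larger than both $c$ and the depth of $\gamma_j$. For a table $\gamma$ of depth $d$, let $f_\pi(\gamma)$ be the probability that $\gamma$ fails to receive $n_j$ rewards within $d$ rounds against $U(\pi)$.

For $\pi\in V_j$, the expectation of $f_\pi$ conditional on $\gamma_j$ is less than $2^{-j}$. So some extension $\gamma_{j+1}$ of depth $d$ and positive probability satisfies
$$\sum_{\pi\in V_j}2^{-|\pi|}f_\pi(\gamma_{j+1})<2^{-j}.$$
It can be found by search, because $f_\pi$ is upper computable and having positive probability is enumerable.

The union of the tables is a deterministic agent of complexity at most $\mathbf K(\mathbf p)+k+O(\log k)$. If $\pi\in V_j$, this agent receives fewer than $n_j$ rewards against $U(\pi)$ with probability less than $2^{|\pi|-j}$. So if $\pi\in V_j$ for infinitely many $j$, it receives infinitely many rewards with probability 1.

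Each $V_j$ has weight at least $v2^{-k}$, and $V_j\subseteq P^*$ for large $j$. As in Lemma 4, the members of $P^*$ lying in only finitely many $V_j$ have weight less than $2^{-k}$, and $\mathcal H'$ can list them. Add $\operatorname{dom}U\setminus P$ to this set, and apply Lemma 1 conditional on $\mathbf p$. ∎

The modest goal of Section 1 shows that $\mathcal H'$ cannot be replaced by $\mathcal H$ here either.

**Corollary 2.** *Let a finite zero-sum stage game with rational payoffs have mixed value $v_0$. Let $\mathbf q$ be a probabilistic environment that almost surely answers in every round. Some deterministic agent of complexity $<^{\log}\mathbf I(\mathbf q;\mathcal H')$ almost surely achieves an average payoff whose limit superior is at least $v_0$.*

*Proof.* Give reward number $j$ at the first round after the previous reward at which the average payoff exceeds $v_0-1/j$. Let $\mathbf p$ repeat an optimal rational mixed action. By the law of large numbers for bounded martingale differences, $\mathbf p$ almost surely receives every reward. Apply Theorem 6. ∎

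## 10 Conclusion

For finite-state $\omega$-regular games against computable deterministic environments, leapfrog games decide whether derandomization is possible. When it is, information about $\mathcal H'$ bounds the cost, and information about $\mathcal H$ in general does not. When it is not, the offending environments come from coin tosses, so the Independence Postulate does not exclude them. Winning almost surely with a coin does not determine the case, as the two goals in the labyrinth show. None of the constructions is efficient.

Three questions remain. The coefficient $m$ in Theorem 3 is optimal for repeated games, but we do not know whether some game needs a coefficient greater than 1. We have not determined in general which games with several states can be derandomized with $\mathcal H$ alone. Finally, Theorem 6 covers one type of goal against probabilistic environments, and a full classification in that setting is open.
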